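# Counting Labelings of Small Cut Size on Any Graph, to a Factor of Two in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for transductive learning with a small-cut bias are governed by $\ln|S_c|$, where $S_c$ is the set of $k$-class labelings of an $n$-vertex graph with cut size at most $c$. Estimates based on the minimum $k$-cut can exceed this quantity by a factor of order $n/\log n$. I show that, on every graph with nonnegative weights, a convex program over two-class models determines $\ln|S_c|$ within a factor $(1+\varepsilon)(2-2/k)$, up to an additive $O(\varepsilon^{-1}k\log n)$. For fixed $k$ and $\varepsilon$, this gives a randomized polynomial-time $(2-2/k+\varepsilon)$-approximation of $\ln|S_c|$. Under the Small Set Expansion Hypothesis, every ratio below 2 is NP-hard to achieve once $k$ is large enough. Without that hypothesis, additive error $n^{1-\zeta}$ is NP-hard to achieve for every $k\ge3$ and $\zeta>0$.

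## 1. Introduction

Many algorithms for classifying the vertices of a graph prefer labelings that cut few edges (Blum & Chawla, 2001). This preference is informative to the extent that such labelings are rare. Hanneke (2006) made the point precise by bounding prediction error in terms of $|S_c|$, the number of $k$-class labelings with cut size at most $c$. He estimated this number by random contraction (Karger & Stein, 1996), using only $n$, $k$, and the ratio of $c$ to the minimum $k$-cut size. He then asked which other properties of the graph would give a tighter count.

Later work has found the optimal worst-case exponents for counting near-minimum $k$-cuts (Gupta et al., 2022; Cong & Xu, 2026). On an individual graph, however, such estimates may say nothing. Attach $k-1$ pendant vertices to a clique and take $c=n$. Hanneke's estimate is then $k^n$, although $|S_c|$ is polynomial in $n$ for fixed $k$.

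A natural alternative is to weight each labeling by $e^{-\beta\cdot\text{cut size}}$ and apply a Chernoff bound. For $k\ge3$ this meets two obstacles. The normalizing constant is the ferromagnetic Potts partition function, which is #BIS-hard to approximate (Goldberg & Jerrum, 2012). Also, whole ranges of cut sizes can be exponentially unlikely at every $\beta$ (Costeniuc et al., 2005), so methods that recover counts from samples (Harris & Kolmogorov, 2020) cannot see them. Writing labels in binary reduces the problem to two classes, but loses a factor $\lceil\log_2k\rceil$ in the exponent.

This paper gives an efficiently computable estimate that loses a factor less than 2, for every fixed $k$, on every graph and at every cut size. Under a standard complexity hypothesis, 2 is the best constant that works for all $k$.

Section 2 describes the setting and explains why $|S_c|$ is the right quantity to estimate. Section 3 introduces the convex program and a way to round it. Section 4 contains the counting theorem, the algorithm, the resulting error bound, and the hardness results. The two longest arguments are in the appendices.

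## 2. Transductive Classification and Counting

Let $G=(V,E)$ be an undirected graph with $n$ vertices and weights $w_e\ge0$, and assume $n\ge k\ge2$. Let $\mathcal H$ be the set of all labelings $h:V\to\{1,\dots,k\}$. The learner sees the target labels of $n_\ell$ vertices chosen uniformly at random without replacement. Write $\hat R(h)$ for the error rate of $h$ on those vertices, and $R(h)$ for its error rate on the other $n_u=n-n_\ell$.

**Definition 1.** *The* cut size *of $h$ is $c(h)=\sum_{\{u,v\}\in E}w_{uv}I[h(u)\ne h(v)]$. For $c\ge0$, let $S_c=\{h\in\mathcal H: c(h)\le c\}$.*

**Lemma 1.** *(Derbeko et al., 2004, in the form used by Hanneke, 2006) Let $q:\mathcal H\to(0,1)$ have sum at most 1. For any target labeling and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$R(h)\le\hat R(h)+\sqrt{\frac{n(n_u+1)}{n_u^2}\cdot\frac{\ln\frac1{q(h)}+\ln\frac1\delta}{2n_\ell}}.$$

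Call $q$ a *cut prior* if it is a nonincreasing function of cut size. Every cut prior has $q(h)\le1/|S_{c(h)}|$. Conversely, sorting $\mathcal H$ by cut size shows that $\sum_h1/|S_{c(h)}|\le\sum_{i\le k^n}1/i\le1+n\ln k$. Therefore

$$q(h)=\frac{1}{(1+n\ln k)\,|S_{c(h)}|}\tag{1}$$

is a cut prior. Up to an additive $\ln(1+n\ln k)$, the best complexity term that a cut prior can offer is thus $\ln|S_{c(h)}|$.

## 3. A Relaxation to One Class at a Time

For $B\subseteq U\subseteq V$, let $\partial_U(B)$ be the weight of the edges between $B$ and $U\setminus B$, and abbreviate $\partial_V$ to $\partial$. For a vector $\varphi$ indexed by vertices, write $\varphi(A)=\sum_{v\in A}\varphi_v$.

**Definition 2.** *For $\beta\ge0$ and $\varphi\in[0,\infty)^V$, let*

$$Z(\beta,\varphi)=\sum_{A\subseteq V}e^{-\beta\partial(A)-\varphi(A)},\qquad\mu_{\beta,\varphi}(A)=\frac{e^{-\beta\partial(A)-\varphi(A)}}{Z(\beta,\varphi)},$$

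*and define*

$$\Lambda(c)=(k-1)\inf_{\beta\ge0,\ \varphi\ge0}\left[\ln Z(\beta,\varphi)+\frac{2\beta c+\varphi(V)}{k}\right].$$

The measure $\mu_{\beta,\varphi}$ is a ferromagnetic Ising model whose fields all have the same sign. The expression in brackets is convex in $(\beta,\varphi)$. The function $\Lambda$ is nonnegative, nondecreasing and concave.

**Lemma 2.** *For every $c\ge0$, $\ln|S_c|\le\Lambda(c)$.*

*Proof.* Draw $h$ uniformly from $S_c$, and let $A$ be its first class. By symmetry among the labels, all classes have the same distribution, $\Pr(v\in A)=1/k$, and $\mathbb E\,\partial(A)\le2c/k$. Any $k-1$ classes determine $h$, so $\ln|S_c|$ is at most $k-1$ times the entropy of $A$. Since relative entropy with respect to $\mu_{\beta,\varphi}$ is nonnegative, the entropy of $A$ is at most $\ln Z+\mathbb E[\beta\partial(A)+\varphi(A)]$. □

This is a counting analogue of the isolating-cut bound for multiterminal cuts (Dahlhaus et al., 1994). For a converse, consider the following procedure, which resembles the rounding of Kleinberg and Tardos (2002).

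1. Draw $A_k,A_{k-1},\dots,A_2$ independently from $\mu_{\beta,\varphi}$.
2. For $j=k,\dots,2$, give label $j$ to the vertices of $A_j$ that are still unlabeled.
3. Give label 1 to the remaining vertices.

It is not enough to control the expected cut size of the result, because most of the entropy might come from labelings outside $S_c$. The main work is to show that each round can be held to its expected cost at a small price in entropy.

## 4. Cut Bounds for Individual Graphs

**Theorem 1.** *(Counting) There is an absolute constant $C$ such that, for every graph with nonnegative weights, $n\ge k\ge2$, $c\ge0$, and $\varepsilon\in(0,1]$,*

$$\ln|S_c|\;\le\;\Lambda(c)\;\le\;(1+\varepsilon)\left(2-\frac2k\right)\left(\ln|S_c|+\frac{Ck\ln n}{\varepsilon}\right).$$

The next lemma handles one round, with $g$ standing for the expected cost of the later rounds. Appendix A contains its proof.

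**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\mu=\mu_{\beta,\varphi}$, $U\subseteq V$, and $\varepsilon\in(0,1]$. Suppose $g:2^U\to[0,n^2]$ satisfies*

$$|g(B)-g(B')|\le\varphi(B\triangle B')/\varepsilon\quad\text{for all }B,B'\subseteq U.$$

*Put $X(B)=\beta\partial_U(B)+g(B)$ and $m=\mathbb E_\mu X(A\cap U)$. Then*

$$\sum_{B\subseteq U:\ X(B)\le m+1}e^{g(B)-\varphi(B)}\;\ge\;\frac{n^{-C_0/\varepsilon}\,e^{m}}{\mu(A\cap U=\emptyset)}.$$

*Proof of Theorem 1.* Lemma 2 is the first inequality. For the second we may assume $c>0$, since $\Lambda$ is nondecreasing and $S_c=S_0$ for small positive $c$.

*Vertex potentials.* Given $(\beta,\varphi)$, write $\mu=\mu_{\beta,\varphi}$ and $z=\ln Z(\beta,\varphi)\in[0,n]$. Fix an order on $V$ and set

$$\psi_v=-\ln\mu\big(v\notin A\mid u\notin A\text{ for all }u<v\big)\ge0.$$

Conditioning on some vertices being outside $A$ leaves a ferromagnetic Ising model. In such a model, decreasing events are positively correlated (Fortuin et al., 1971). Conditioning on fewer vertices being outside $A$ therefore cannot raise the probability that $v\notin A$. The chain rule gives

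$$\psi(V)=z,\qquad\mu(A\cap U=\emptyset)\le e^{-\psi(U)}\quad\text{for all }U\subseteq V.\tag{2}$$

*Expected costs.* For an edge $e$, let $p_e$ be the probability that $A$ contains exactly one endpoint, and $p'_e$ the probability that it contains neither. For $1\le j\le k$, define

$$\pi_j(e)=p_e\sum_{i=0}^{j-2}(p'_e)^i,\qquad g_j(U)=\beta\sum_{e\subseteq U}w_e\pi_j(e),\qquad\gamma_v=\beta\sum_{e\ni v}w_e\pi_k(e).$$

Thus $\pi_j(e)$ is the probability that the procedure of Section 3 cuts $e$ when run with $j$ labels. We have $g_1=0$ and

$$g_{j+1}(U)=\mathbb E_\mu\big[\beta\partial_U(A\cap U)+g_j(U\setminus A)\big].\tag{3}$$

Since $\pi_j\le\pi_k$,

$$|g_j(U)-g_j(U')|\le\gamma(U\triangle U'),\qquad\gamma(V)=2g_k(V).\tag{4}$$

The entropy of $\mu$ equals $z+\mathbb E[\beta\partial(A)+\varphi(A)]$ and is at most $n$. Hence $g_j(U)\le(k-1)\beta\,\mathbb E\partial(A)\le n^2$.

*Choosing the parameters.* On the box $[0,(n^2+k)/c]\times[0,2n^2]^V$, consider the map

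$$(\beta,\varphi)\mapsto\big(\beta+g_k(V)+k-1-\beta c,\ \ (k-2)\psi+\varepsilon\gamma\big),$$

with the first coordinate clipped to its interval. The map is continuous and sends the box to itself, so Brouwer's theorem gives a fixed point. Both endpoints of the $\beta$-interval are moved, so no clipping occurs at a fixed point. There we have

$$\beta c=g_k(V)+k-1,\qquad\varphi=(k-2)\psi+\varepsilon\gamma.\tag{5}$$

Use these parameters from now on. By (2), (4) and (5), $\varphi(V)\le(k-2)z+2\varepsilon\beta c$. Substituting in Definition 2 yields

$$\Lambda(c)\le\left(2-\frac2k\right)\big[(k-1)z+(1+\varepsilon)\beta c\big].\tag{6}$$

*Counting labelings.* Let $N_j(U)$ be the number of $j$-class labelings $h$ of the induced graph $G[U]$ with $\beta c(h)\le g_j(U)+j-1$. I claim that for all $U$ and all $j\le k$,

$$N_j(U)\ge n^{-(j-1)C_0/\varepsilon}\exp\big(g_j(U)+(j-1)\psi(U)\big).\tag{7}$$

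For $j=1$ both sides equal 1. Assume (7) for some $j<k$, and take $g(B)=g_j(U\setminus B)$ in Lemma 3. The hypothesis holds by (4) and (5), and $m=g_{j+1}(U)$ by (3).

If $X(B)\le m+1$, label $B$ with $j+1$ and give $U\setminus B$ any labeling counted by $N_j(U\setminus B)$. The result has $\beta c(h)\le X(B)+j-1\le g_{j+1}(U)+j$, and different choices give different labelings. Using $(j-1)\psi\le\varphi$, we get

$$N_{j+1}(U)\ge n^{-(j-1)C_0/\varepsilon}\,e^{(j-1)\psi(U)}\sum_{B:\ X(B)\le m+1}e^{g(B)-\varphi(B)}.$$

Lemma 3 and (2) now give (7) for $j+1$.

By (5), $N_k(V)=|S_c|$. So

$$\ln|S_c|\ge(k-1)z+\beta c-(k-1)\left(1+\frac{C_0\ln n}{\varepsilon}\right).$$

Comparing this with (6) proves the theorem. □

**Theorem 2.** *(Computation) Fix $k\ge2$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given nonnegative rational weights and a rational $c\ge0$, outputs a number $\hat\Lambda$ such that, with probability at least $3/4$,*

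$$\ln|S_c|\le\hat\Lambda\le\left(2-\frac2k+\varepsilon\right)\ln|S_c|.$$

*Proof.* For $c=0$, count the components formed by the edges of positive weight. Otherwise scale so that $c=1$, merge parallel edges, and cap the weights at 2. None of this changes $S_c$.

The sets $A$ with $\partial(A)\le1$ can be listed with polynomial delay: branch on one vertex at a time, and prune with a minimum $s$-$t$ cut computation (cf. Vazirani & Yannakakis, 1992). Let $L$ be a large constant depending on $k$ and $\varepsilon$. If the list has at most $n^L$ members, compute $|S_c|$ exactly by trying all $k$-tuples from it. This works because every class of a labeling in $S_c$ is on the list.

Otherwise $\ln|S_c|\ge L\ln n$. For $L$ large enough, Theorem 1 shows that it suffices to find $\Lambda(1)$ to constant additive error. The convex objective in Definition 2 is at most $n$ at the origin, and $Z\ge1$, so its minimum lies in $[0,kn]^{n+1}$. Its gradient has entries $2/k-\mathbb E_\mu\partial(A)$ and $1/k-\mu(v\in A)$, and has norm $O(n^2)$.

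For ferromagnetic Ising models with fields of one sign, $Z$ has a fully polynomial randomized approximation scheme (Jerrum & Sinclair, 1993). Also, $\mu$ can be sampled in polynomial time to any inverse-polynomial total variation error (Randall & Wilson, 1999). The fields can be represented by edges to one extra vertex. We can therefore estimate the objective and its gradient to inverse-polynomial accuracy, and projected gradient descent finishes in polynomially many steps. □

Taking the median of repeated runs makes the failure probability exponentially small. Combining Theorem 1 with Lemma 1 and the prior (1) gives the consequence for learning.

**Corollary 1.** *For any graph with nonnegative weights, target labeling, and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$R(h)\le\hat R(h)+\sqrt{\frac{n(n_u+1)}{n_u^2}\cdot\frac{\Lambda(c(h))+\ln\frac{1+n\ln k}{\delta}}{2n_\ell}}.$$

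*Moreover, for every cut prior $q$, every $h$, and every $\varepsilon\in(0,1]$,*

$$\Lambda(c(h))\le(1+\varepsilon)\left(2-\frac2k\right)\left(\ln\frac1{q(h)}+\frac{Ck\ln n}{\varepsilon}\right).$$

So, apart from the additive term, no cut prior improves this deviation bound by more than a factor $\sqrt2$. That includes priors tailored to the graph with unlimited computation.

Concavity gives $\Lambda(\alpha c)\le\alpha\Lambda(c)$ for $\alpha\ge1$, and hence a purely combinatorial statement.

**Corollary 2.** *Under the conditions of Theorem 1, for all $\alpha\ge1$,*

$$|S_{\alpha c}|\le\left(n^{Ck/\varepsilon}\,|S_c|\right)^{(1+\varepsilon)(2-2/k)\alpha}.$$

For $c$ just below the minimum cut size of a connected graph, $|S_c|=k$, and we recover a contraction-type bound $n^{O(k\alpha)}$. The corollary allows any other cut size to serve as the reference point.

The constant 2 here cannot be lowered uniformly in $k$ and $\alpha$. In the complete graph with $\alpha c=\binom n2$ and $\alpha>1$, we have $|S_{\alpha c}|=k^n$. A labeling in $S_c$ has at most $n/(2\alpha-2)$ vertices outside its largest class, so $|S_c|\le k\,2^nk^{n/(2\alpha-2)}$.

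The same constant is also a computational barrier. The *Small Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer (2010) concerns regular weighted graphs on $N$ vertices, normalized to degree 1. It asserts that for every $\eta>0$ there is a $\tau>0$ for which the following cases are NP-hard to distinguish:

- some set of $\tau N$ vertices has boundary weight at most $\eta\tau N$;
- every set of $\tau N$ vertices has boundary weight at least $(1-\eta)\tau N$.

**Theorem 3.** *(Hardness) Consider approximating $\ln|S_c|$ on graphs with nonnegative rational weights.*

*(a) For every $k\ge3$ and $\zeta>0$, additive error $n^{1-\zeta}$ is NP-hard to achieve.*

*(b) Under SSEH, for every $k\ge3$ there is an $\varepsilon_k>0$ such that ratio $1+\varepsilon_k$ is NP-hard to achieve.*

*(c) Under SSEH, for every $\varepsilon>0$ and every sufficiently large fixed $k$, ratio $2-\varepsilon$ is NP-hard to achieve.*

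Appendix B gives the reductions.

## 5. Discussion and Open Problems

Hanneke (2006) identified two sources of slack in cut bounds: the count of labelings and the union bound. Theorems 1 and 2 reduce the first to a factor below 2 in the exponent, on every graph. They do not address the second, and Corollary 1 is compared only with other uses of Lemma 1.

Theorem 3(c) matches Theorem 2 only as $k$ grows. For three classes, under SSEH, the threshold of approximability lies in $(1,4/3]$, and its value is open. I also do not know whether Theorem 1 holds with $1+\varepsilon$ replaced by 1 and an additive term $O(\log n)$ independent of $k$. Such a bound would be useful when the number of classes grows with the graph.

## A. Proof of Lemma 3

*Proof.* The plan is to show that a random contraction of the graph often has many pairs of sets that differ in one contracted vertex and lie on opposite sides of the threshold. Each such pair is then traced back to a pair in the original graph. All implicit constants below are absolute.

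Put $x=m+1$. Call $B\subseteq U$ *low* if $X(B)\le x$, and *high* otherwise. Apply the same words to $A\subseteq V$ according to $A\cap U$. Define

$$H(B)=\beta\partial_U(B)+\varphi(B),\qquad\Gamma(B)=\varphi(B)-g(B).$$

Then $H=X+\Gamma$, and

$$|\Gamma(B)-\Gamma(B')|\le2\varphi(B\triangle B')/\varepsilon.\tag{8}$$

Let $T=\sum_{B\text{ low}}e^{-\Gamma(B)}$ and $\mu_0=\mu(A\cap U=\emptyset)$. We must show $T\mu_0\ge e^mn^{-O(1/\varepsilon)}$.

**Random contraction.** Merge parallel edges, and give each edge $e$ the rate $\beta w_e$. Add a vertex $o$, joined to each $v$ by an edge of rate $\varphi_v$. Each edge *rings* at an independent exponential time with its rate. Write $\mathbb P$ and $\mathbb E$ for this experiment, and $\omega$ for the set of edges that have rung by time 1.

Let $Q(\omega)$ be the family of sets $A\subseteq V$ that cut no edge of $\omega$, where $o$ always lies outside $A$. These are the unions of components of $\omega$ that avoid $o$. Adding an edge to $\omega$ either leaves $Q$ unchanged or halves it. Since $\mathbb P(A\in Q)=e^{-\beta\partial(A)-\varphi(A)}$, we have $\mathbb E|Q|=Z$.

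Let $\tilde{\mathbb P}$ have density $|Q|/Z$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, a uniform member of $Q$ has law $\mu$. This is the coupling of Edwards and Sokal (1988).

Call an edge *inner* if both endpoints are in $U\cup\{o\}$. Let $Q_{\rm in}$ be the family of subsets of $U$ that cut no inner edge of $\omega$. Let $Y$ be the number of members of $Q$ disjoint from $U$. Then $Y$ depends only on the edges that are not inner, and $\mathbb EY=Z\mu_0$.

The map $A\mapsto A\cap U$ from $Q$ to $Q_{\rm in}$ is linear over $\mathbb F_2$, so each fiber has size at most $Y$. By independence,

$$\mu(A\cap U=B)\le\frac{\mathbb P(B\in Q_{\rm in})\,\mathbb EY}{Z}=e^{-H(B)}\mu_0.\tag{9}$$

**An easy case.** Since $Z\ge1$, the $\mu$-probability that $\beta\partial(A)$ exceeds $t$ is at most $2^ne^{-t}$. Hence $\operatorname{Var}X=O(n^4)$. By Cantelli's inequality, each of the events $X\le m+1$ and $X>m-1$ has probability at least $p=1/(1+\operatorname{Var}X)$.

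Suppose $\mu(m-1<X\le m+1)\ge p/2$. Summing (9) over this range gives $T\mu_0\ge e^{m-1}p/2$, which suffices. We may therefore assume

$$\mu(\text{low})\,\mu(\text{high})\ge p^2/2.\tag{10}$$

**Both sides survive contraction.** Let $a(\omega)$ be the fraction of $Q(\omega)$ that is low, and let $f=\min\{a,1-a\}$. I claim that

$$\mu(\text{low})\,\mu(\text{high})\le\big((n+1)^4+1\big)\,\tilde{\mathbb E}f.\tag{11}$$

This step adapts the argument of Guo and Jerrum (2018), which builds on Jerrum and Sinclair (1993) and Grimmett and Janson (2009).

Mark each edge of $\omega$ independently with probability $1/2$, and let $O$ be the set of vertices of odd degree in the marked subgraph. Given $\omega$, the set $O$ is uniform on a vector space of size $2^n/|Q|$. Thus conditioning on $O=\emptyset$ gives $\omega$ its law under $\tilde{\mathbb P}$. Moreover, for every vertex set $W$,

$$\mathbb P(O=W)\le p_0,\qquad\mathbb E[f;\,O=W]\le p_0\,\tilde{\mathbb E}f,\qquad\text{where }p_0=\mathbb P(O=\emptyset).\tag{12}$$

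Take two independent marked configurations $\omega,\omega'$, each conditioned on $O=\emptyset$. The symmetric difference $D$ of their marked sets has all degrees even. Order all edges of the graph by a rule depending only on $D$: first along Euler circuits of the components of $D$, then the rest. Exchange the states (absent, unmarked, or marked) of the first $i$ edges between the two copies, and call the resulting first copy $\omega^i$. This sequence runs from $\omega$ to $\omega'$.

For each $i$, the exchange preserves $D$. It is therefore an involution on the pairs with $D$ even, and it preserves the unconditioned product measure. After the exchange, the two copies have the same odd set, of size 0 or 2. Summing (12) over these sets gives

$$\mathbb E\big[f(\omega^i)\mid O=O'=\emptyset\big]\le(n+1)^2\,\tilde{\mathbb E}f.$$

Passing from a family to one half of it changes the low fraction $a$ by at most $\min\{a,1-a\}$. So $|a(\omega^i)-a(\omega^{i+1})|\le f(\omega^i)+f(\omega^{i+1})$. There are at most $(n+1)^2/2$ edges, and hence $\tilde{\mathbb E}|a(\omega)-a(\omega')|\le(n+1)^4\,\tilde{\mathbb E}f$. Finally,

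$$\mu(\text{low})\,\mu(\text{high})=\tilde{\mathbb E}\big[a(\omega)(1-a(\omega'))\big]\le\tilde{\mathbb E}f+\tilde{\mathbb E}|a(\omega)-a(\omega')|,$$

which proves (11).

**Typical contractions.** A *block* at time $t$ is a component of $U\cup\{o\}$ under the inner edges that have rung by then. A block is *free* if it avoids $o$. Compare blocks by size, breaking ties by their first vertices.

Call an inner edge *upward for $v$* if it joins the block of $v$ to a larger block, and both blocks are free. Let $r_v(t)$ be the total rate of these edges at time $t$. Let $\mathcal G$ be the event that

- $\int_0^1r_v(t)\,dt\le L$ for all $v\in U$, and
- $\varphi(K)\le L$ for every free block $K$ at time 1.

This event depends only on inner edges.

Let $J_v(t)$ count the edges that have rung, up to time $t$, while upward for $v$. Each such ring at least doubles the block of $v$, so $J_v\le\log_2n$. Under $\tilde{\mathbb P}$, given the past, an edge that has not rung has at least half its original rate, because adding it at most halves $|Q|$. Therefore

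$$2^{-J_v(t)}\exp\left(\frac14\int_0^tr_v(s)\,ds\right)$$

is a $\tilde{\mathbb P}$-supermartingale. It follows that the first condition fails with probability at most $n^2e^{-L/4}$.

For the second condition, reveal the edges not incident to $o$, and let $K$ be a component of $\omega$ restricted to $U$. Under $\mathbb P$, no edge from $K$ to $o$ rings with probability $e^{-\varphi(K)}$. Adding any number of these edges at most halves $|Q|$, so under $\tilde{\mathbb P}$ this probability is at most $2e^{-\varphi(K)}$. The second condition thus fails with probability at most $2ne^{-L}$.

By (10) and (11), we can choose $L=O(\ln n)$ so that $\tilde{\mathbb E}[f;\mathcal G]\ge n^{-O(1)}$.

A *crossing pair* at time $t$ is a pair $(B,K)$ in which $B$ is a high union of free blocks, $K$ is a free block, and $B\triangle K$ is low. Let $P$ be the number of crossing pairs at time 1.

The family $Q_{\rm in}$ is a hypercube whose coordinates are the free blocks. By the edge-isoperimetric inequality, $P$ is at least the size of the smaller of its low and high parts. The bound on fibers then gives $|Q|f\le YP$. Using independence again,

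$$n^{-O(1)}\le\tilde{\mathbb E}[f;\mathcal G]\le\mu_0\,\mathbb E[P;\mathcal G].\tag{13}$$

**Tracing pairs back.** For each crossing pair $(B_0,\{v\})$ at time 0 with $\varphi_v\le L$, define a process $B_t$ as follows. It changes only when an inner edge with exactly one endpoint in $B_t$ rings.

- If that edge is upward for $v$ and leads to the block $K'$, replace $B_t$ by $B_t\triangle K'$.
- Otherwise, the process dies.

The process also dies as soon as $B_t$ is low, or $\Gamma(B_t)<\Gamma(B_0)-2L/\varepsilon$, or $\int_0^tr_v>L$. While it lives, $B_t$ is a union of free blocks.

Under $\mathbb P$, the rate at which a living process is killed by a ringing edge is at least

$$H(B_t)-r_v(t)\ge x+\Gamma(B_0)-2L/\varepsilon-r_v(t).$$

The indicator of survival, multiplied by the exponential of the integrated killing rate, is a supermartingale. So the process survives to time 1 with probability at most

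$$\exp\big(-x-\Gamma(B_0)+2L/\varepsilon+L\big).\tag{14}$$

I claim that, on $\mathcal G$, every crossing pair at time 1 consists of the final state of a surviving process and the block of its vertex $v$. Undo the rings of inner edges in reverse order, maintaining a crossing pair $(B,K)$. If the ring did not create $K$, keep the pair. Otherwise the ring merged two blocks $K'$ and $K''$ into $K$, with $K'$ the larger, and there are two cases.

- If $B\triangle K'$ is low, continue with $(B,K')$. The ringing edge is not cut by $B$, so the forward process leaves $B$ unchanged.
- If $B\triangle K'$ is high, continue with $(B\triangle K',K'')$. This is a crossing pair because $B\triangle K$ is low. The ringing edge is cut by $B\triangle K'$ and is upward for every vertex of $K''$, so the forward process restores $B$.

At time 0 we reach a crossing pair $(B_0,\{v\})$. All the sets along the way are high, and they differ only within the final block, whose $\varphi$-weight is at most $L$. So $\varphi_v\le L$, and by (8) and the definition of $\mathcal G$ the forward process never dies. This proves the claim.

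For each starting pair, $B_0\triangle\{v\}$ is low, and (8) gives $\Gamma(B_0)\ge\Gamma(B_0\triangle\{v\})-2L/\varepsilon$. Each low set arises in this way from at most $n$ starting pairs. Summing (14) gives

$$\mathbb E[P;\mathcal G]\le n\,e^{-x+5L/\varepsilon}\,T.$$

Together with (13), this yields $T\mu_0\ge e^xn^{-O(1/\varepsilon)}$. □

## B. Proof of Theorem 3

*Proof.* For a symmetric nonnegative $N\times N$ matrix $\mathbf A=(a_{ij})$ with row sums at most 1, write $e(T)=\sum_{i,j\in T}a_{ij}$. In an SSEH instance, the boundary weight of $T$ is $|T|-e(T)$. In the second case of SSEH, every $T$ with $|T|\le\tau N$ therefore has $e(T)\le\eta\tau N$.

**Part (c).** This follows the idea of Manurangsi (2018) for minimum $k$-cut. Take an SSEH instance with $\eta\le1/6$, and set $c=(1+\eta)\tau N/2$.

In the first case, the edges touching the promised set weigh at most $c$. Labeling that set arbitrarily and its complement with 1 gives $\ln|S_c|\ge\tau N\ln k$.

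In the second case, take $h\in S_c$, and call a class *small* if it has at most $\eta\tau N$ vertices. Suppose the small classes cover more than $(1/2+2\eta)\tau N$ vertices. Then some union of them has size between $(1/2+2\eta)\tau N$ and $\tau N$. Its boundary is cut by $h$ and weighs at least $(1/2+\eta)\tau N>c$, a contradiction. There are at most $\ell=\lceil1/(\eta\tau)\rceil$ other classes, so

$$|S_c|\le k^\ell(\ell+1)^Nk^{(1/2+2\eta)\tau N}.$$

Choose $\eta$ small, then $k$ large. For large $N$, the ratio between the two bounds on $\ln|S_c|$ exceeds $2-\varepsilon$.

**A gadget for (a) and (b).** The gadget is a clique with two coexisting phases, as in Goldberg and Jerrum (2012). Using a global constraint to force a mixture of phases is in the spirit of Carlson et al. (2022). Implicit constants now depend on $k\ge3$.

For a probability vector $\pi$ on the labels, let $v=\pi-(1/k,\dots,1/k)$ and $D(\pi)=\sum_s\pi_s\ln(k\pi_s)$. Put

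$$b=\frac{(k-1)\ln(k-1)}{k-2},\qquad\rho=\frac{(k-2)^2}{k(k-1)},\qquad F(\pi)=D(\pi)-b\|v\|^2.$$

By Theorem 3.1 of Costeniuc et al. (2005), the minimizers of $F$ are exactly the uniform vector and the $k$ permutations of

$$\left(1-\frac1k,\ \frac1{k(k-1)},\ \dots,\ \frac1{k(k-1)}\right).$$

Call the latter vectors *ordered*. They have $\|v\|^2=\rho$, and the minimum of $F$ is 0.

At each minimizer, the Hessian $\operatorname{diag}(1/\pi_s)-2bI$ has smallest eigenvalue $k-2b$ on the vectors of sum zero. This is positive, because $2\ln t<t-1/t$ for $t=k-1>1$. By compactness there is a $\theta>0$ such that $F$ is at least $\theta$ times the squared distance to the nearest minimizer.

Suppose we are given $\mathbf A$, an integer $r\le N$, and $0<\Delta\le y\le r$, and must distinguish two cases:

- Yes: some $T$ with $|T|=r$ has $e(T)\ge y$.
- No: every $T$ with $|T|\le r$ has $e(T)\le y-\Delta$.

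Let $\xi=(\Delta/(C_1r))^2$ for a large constant $C_1$, and let $M$ be a multiple of $k(k-1)$. Make $N$ groups of $M$ vertices, so that $n=NM$. Join distinct vertices in groups $i$ and $j$ by an edge of weight $I[i=j]+\xi a_{ij}$.

Given a labeling $h$, let $\pi^i$ be the label frequencies in group $i$, with centered version $v^i$. Write $\|\mathbf v\|^2=\sum_i\|v^i\|^2$ and $\langle\mathbf v,\mathbf{Av}\rangle=\sum_{i,j}a_{ij}\langle v^i,v^j\rangle$. Then

$$c(h)=c_0-\frac{M^2}{2}\big(\|\mathbf v\|^2+\xi\langle\mathbf v,\mathbf{Av}\rangle\big),$$

where $c_0$ does not depend on $h$. Set $c=c_0-M^2\rho(r+\xi y)/2$, which is positive for large $C_1$.

There are at most $(M+1)^{kN}$ frequency profiles. The number of labelings with a given profile lies between $(M+1)^{-kN}$ and 1 times $k^n\exp(-M\sum_iD(\pi^i))$.

In the Yes case, give the groups in $T$ a common ordered vector and all other groups the uniform vector. These labelings lie in $S_c$, so

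$$\ln|S_c|\ge n\ln k-Mb\rho r-kN\ln(M+1).\tag{15}$$

In the No case, I claim that every labeling in $S_c$ has $\sum_iD(\pi^i)\ge b\rho(r+\xi\Delta/2)$. Suppose not. Since $F\ge0$, we have $\|\mathbf v\|^2\le\rho r(1+\xi)$. The constraint $c(h)\le c$ also gives

$$\sum_iF(\pi^i)+b\xi\big(\rho y-\langle\mathbf v,\mathbf{Av}\rangle\big)<b\rho\xi\Delta/2.$$

As $\mathbf A$ has operator norm at most 1, it follows that $\sum_iF(\pi^i)=O(\xi r)$ and $\langle\mathbf v,\mathbf{Av}\rangle>\rho(y-\Delta/2)$.

Round each $\pi^i$ to its nearest minimizer, and let $T$ be the set of groups that become ordered. This moves $\mathbf v$ by $O(\sqrt{\xi r})$, so it changes both quadratic forms by $O(r\sqrt\xi)=O(\Delta/C_1)$. Hence

$$|T|\le r+O(\Delta/C_1),\qquad e(T)\ge y-\Delta/2-O(\Delta/C_1).$$

Deleting an element lowers $e(T)$ by at most 2. For large $C_1$, trimming $T$ to size at most $r$ leaves $e(T)>y-\Delta$, which contradicts the No case. Therefore, in that case,

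$$\ln|S_c|\le n\ln k-Mb\rho(r+\xi\Delta/2)+kN\ln(M+1).\tag{16}$$

The gap between (15) and (16) is $\Omega(M\Delta^3/r^2)-2kN\ln(M+1)$.

**Part (a).** Reduce from deciding whether a graph on $N$ vertices has a clique of size $r\ge2$. Let $\mathbf A$ be its adjacency matrix divided by $N$, and put $y=r(r-1)/N$ and $\Delta=2/N$. Take $M=k(k-1)N^d$ for a large constant $d$. The gap is $\Omega(n^{1-6/(d+1)})$, which exceeds $2n^{1-\zeta}$ when $d$ and $N$ are large.

**Part (b).** Take an SSEH instance with $\eta=1/4$, and put $r=\tau N$, $y=3r/4$ and $\Delta=r/2$. For a large constant $M$, the gap is $\Omega(\tau n)$. Since $\ln|S_c|\le n\ln k$, the two cases are separated by a constant ratio greater than 1. □
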